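# One Event per Day: Limits of Self-Controlled Case Series under Hidden Baseline Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Controlled Case Series (SCCS) design removes confounding by anything that stays fixed within a patient. Wei, Jha and Page gave it a Probably Approximately Correct Causal (PACC) guarantee for constant baseline risks and records with at most one event per day. They left patient-specific, time-varying baselines open. We determine, up to constants, how far the guarantee extends.

Suppose that each exposure episode has $L$ control days and $L$ risk days, and that all baseline rates lie within a fixed ratio. The baseline changes on average at most $\alpha$ times per episode, at hidden times that may track the exposure. For small $\alpha$, the smallest excess relative incidence detectable from *any* amount of data is of order $\alpha/\sqrt{L\log L}$. Below this floor, we construct a null model and a causal model whose records have the same distribution. The floor does not depend on how rare the events are, and it disappears if daily counts are recorded.

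For small effects above the floor, we give sample complexity bounds that match up to constants, including constants in the exponent, unless a constant number of patients already suffices. More generally, one formula gives the floor for every monotone budget on changes that permits three changes in an episode.

## 1 Introduction

A self-controlled study compares a patient's event rate after an exposure with the same patient's rate at other times (Farrington, 1995). The comparison is valid when nothing else about the patient has changed. In health records this is often doubtful, since an unrecorded illness can prompt a prescription and raise the event rate in the same week.

Wei, Jha and Page (2025) analyze SCCS in their PACC framework. For a fixed exposure fraction, their Theorem 1 detects a relative incidence $\delta$ with error probability $\epsilon$ from $O(\log(1/\epsilon)/\log^2\delta)$ cases. It assumes a constant baseline for each patient. Their Assumption 4 also keeps only the first event of each day, on the grounds that repeats are negligible. They name the time-varying baselines of Kuang et al. (2017) as a direction for future work.

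We ask how much of this guarantee survives when the baseline changes occasionally. The answer turns on Assumption 4. With one bit per day, the distribution of a record reveals only the multilinear moments of the daily risks. A small fraction of episodes with erratic baselines can use this to imitate a causal effect exactly.

**Contributions.** Throughout, baselines lie within a fixed ratio, and the change budget and effect size are below a small constant.

- In Section 2, we introduce a general budget on hidden baseline changes and a number $R$ determined by the budget and the window length.
- In Section 4, we show that the detection floor is of order $\alpha/R$. We also bound the sample complexity from both sides, uniformly in the number of episodes, their length and the event rate.
- In Section 5, we show that daily counts remove the floor. We also show that a hard cap on each patient's changes still leaves an exponential lower bound below it.

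## 2 PACC Analysis with Hidden Baseline Changes

### 2.1 Instance Space and Causal Model

A patient is followed on days $1,\dots,T$. The exposure schedule $z\in\{0,1\}^T$ contains $m\ge1$ disjoint *episodes*. Each consists of $L\ge2$ unexposed days (the *control window*), immediately followed by $L$ exposed days (the *risk window*). All other days are unexposed.

**Definition 1** (Causal Model). *A causal model consists of a relative incidence $\theta$ and a distribution for a hidden baseline $\lambda=(\lambda_1,\dots,\lambda_T)$. Patients are independent. Given $\lambda$, the daily counts are independent, with*
$$N_t\sim\operatorname{Poisson}(\lambda_t\theta^{z_t}).$$
*The daily record is $Y_t=\min(N_t,1)$, for $t=1,\dots,T$.*

The distribution of $\lambda$ may depend on the schedule in any way, so the baseline acts as an unmeasured time-varying confounder.

**Assumption 1** (Bounded Rates). *For fixed $\Gamma>1$ and some $0<\rho\le1/\Gamma$, every $\lambda_t$ lies in $[\rho,\Gamma\rho]$.*

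We write $\mu=L\rho$. This is the order of the expected number of events in one window.

### 2.2 Change Budgets

Let $K_j$ count the days $t<T$ in episode $j$ with $\lambda_{t+1}\ne\lambda_t$. A *cost* is a nondecreasing function $\Phi:\{0,1,2,\dots\}\to[0,\infty]$ with $\Phi(0)=0$, $\Phi(1)\ge1$ and $\Phi(3)<\infty$.

**Assumption 2** (Change Budget). $\ \frac1m\sum_{j=1}^m\mathbb E\,\Phi(K_j)\le\alpha$.

**Definition 2** (Resolution). *The resolution of $\Phi$ at window length $L$ is*
$$R=L\min_{1\le\kappa\le L}\sqrt{\frac{\log(e\,\Phi(\kappa))}{\kappa}},$$
*where $\kappa$ ranges over integers.*

We always have $\sqrt L\le R\le L\sqrt{\log(e\Phi(1))}$.

**Example 1** (Illustrative Budgets).

| Quantity bounded by $\alpha$ | $\Phi(K)$ for $K\ge1$ | $R$ |
|---|---|---|
| Probability of any change | $1$ | $\sqrt L$ |
| Mean number of changes | $K$ | $\sqrt{L\log(eL)}$ |
| Stretched exponential moment, $0<\gamma\le1$ | $\exp(K^\gamma)$ | $\asymp L^{(1+\gamma)/2}$ |
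| Probability of any change, with at most $k$ per episode, $3\le k\le L$ | $1$ if $K\le k$, else $\infty$ | $L/\sqrt k$ |

### 2.3 Causal Concept

Fix $\delta=1+\Delta$. Among models satisfying Assumptions 1–2, call those with $\theta=1$ *null* and those with $\theta\in[\delta,2]$ *causal*.

**Definition 3** (Sample Complexity). *Let $n^*$ be the least number of patients from which some learner decides between null and causal, with error probability at most $\epsilon$ under every such model. If no number suffices, set $n^*=\infty$.*

The learner knows the schedule and $\rho,\Gamma,\Phi,\alpha,\delta$. Patients without events count toward $n^*$. Each of our lower bounds uses one pair of models, which differ in $\theta$ and in the baseline distribution. The bounds therefore hold even if the learner is told the pair, as in the original PACC definition.

## 3 Related Work

### 3.1 Self-Controlled Designs

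Musonda et al. (2006) give asymptotic sample sizes for SCCS. A revised version of Wei et al. (2025) proves matching finite-sample bounds for constant baselines. Farrington and Whitaker (2006) and Denz et al. (2026) allow an arbitrary time trend, provided all patients share it. Kuang et al. (2017) fit patient-specific baselines by regularization and evaluate the method empirically. We know of no published detection threshold for baselines of that kind.

### 3.2 Contamination and Mixtures

The closest statistical problem is to locate a Gaussian null when some observations have shifted means. Jin and Cai (2007) use high-frequency Fourier statistics for this, and Kotekal and Gao (2025) determine minimax rates. Our test borrows the use of high frequencies. Our finite-sample lower bound uses moment matching, as in Lepski et al. (1999) and Wu and Yang (2016). Those problems have no identification floor of the kind studied here.

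Floors do occur for binomial mixtures. With $L$ trials per unit and a *constant* success probability within each unit, the mixing distribution is determined only to Wasserstein accuracy of order $1/L$ (Tian et al., 2017; Vinayak et al., 2019). At the other extreme, the linear coefficients of a multilinear polynomial bounded by one on the cube sum to at most $\sqrt L$ (O'Donnell, 2014). Our resolution $R$ identifies the correct scale between $\sqrt L$ and $L$ when variation within a unit is allowed at a cost.

## 4 Limits of SCCS with One Event per Day

Below, $c$ and $C$ are positive constants that depend only on $\Gamma$ and $\Phi(3)$. In all statements, $0<\alpha\le c$, $0<\Delta\le c$ and $0<\epsilon\le1/8$.

### 4.1 The Detection Floor

**Theorem 1.** *Under Assumptions 1–2, if $\Delta\le c\alpha/R$, there are a null model and a causal model whose daily records have exactly the same distribution. Hence $n^*=\infty$.*

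The two models also agree after conditioning on at least one event, so the theorem applies to case-only data.

The proof is in Appendix A.2. We first imitate the effect by occasionally moving the baseline to a new constant level on a block of days. This matches the low-order moments. We then remove the remaining discrepancy exactly, using rare baselines that jump from day to day. Balancing the costs of these two steps produces $R$.

### 4.2 Sample Complexity above the Floor

Define the nondecreasing function
$$G(s)=(1+s/\mu)^{\lfloor s\rfloor},\qquad s>0.$$

**Theorem 2.** *Under Assumptions 1–2,*
$$n^*\ \ge\ c\,\frac{G(c\alpha/\Delta)}{m\mu\Delta^2}\,\log\frac1\epsilon .$$
*If $\Delta\ge C\alpha/R$, then Algorithm 1 shows that*
$$n^*\ \le\ C\left\lceil\frac{G(C\alpha/\Delta)}{m\mu\Delta^2}\right\rceil\log\frac1\epsilon .$$

Put $\omega=\alpha/\Delta$. Apart from the ceiling, which matters only when a constant number of patients suffices for constant error, there are three regimes.

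1. When $\omega$ is below a small constant, $G=1$ and the constant-baseline rate survives.
2. When $\omega$ lies between a large constant and a small multiple of $R$, the sample size is multiplied by $\exp\{\Theta(\omega\log(1+\omega/\mu))\}$.
3. When $\omega$ exceeds a large multiple of $R$, no sample size suffices.

For $\Phi(K)=K$, we have $G(R)\le e^{R^2/\mu}=(eL)^{1/\rho}$. At a fixed daily rate, the extra factor is thus only polynomial in $L$ down to a constant multiple of the floor.

### 4.3 The Algorithm

Let $p=\lfloor L/2\rfloor$. For a frequency $s>0$, put $\eta=s/(2p)$ and
$$F_s(u)=\prod_{l=1}^{p}\Big(1+\mathrm i\eta(u_{2l-1}+u_{2l})-4\eta^2u_{2l-1}u_{2l}\Big).$$
Let $Q_s$ be the imaginary part of the terms of $F_s$ of total degree at most $D$, where
$$D=\begin{cases}1,&s\le1,\\ \infty,&1<s\le\mu,\\ \lceil12s\rceil,&s>\max(1,\mu).\end{cases}$$

The polynomial $Q_s$ is multilinear, so daily records estimate it without bias. When the two entries of a pair agree, their factor is $1+\zeta+\zeta^2$ for an imaginary $\zeta$. This is the amplification factor of Matsuno's (1966) integration scheme, and its modulus is at most one for $|\zeta|\le1$. Only pairs separated by a baseline change can enlarge the product.

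---

**Algorithm 1** PACC Discovery under Hidden Baseline Changes

**Requirements** $c_1=e^{-2}/(2\Gamma)$, $s_0=400\alpha/(c_1\Delta)$, and $\mathcal S=\{2^{-k}s_0: k=0,\dots,\lfloor\log_2(1/\Delta)\rfloor\}$.

1. **Input:** $O(\log(1/\epsilon))$ batches of $n_0=\lceil C\,G(120s_0)/(m\mu\Delta^2)\rceil$ patients.
2. **Contrasts:** In each episode and for $t\le2p$, let $U_t$ be the record on risk day $t$ minus the record on control day $t$, divided by $2\Gamma\rho$.
3. **Test:** A batch votes *causal* if, for some $s\in\mathcal S$, the average of $Q_s(U)$ over its episodes exceeds $50\alpha$. Otherwise it votes *null*.
4. **Output:** The majority vote.

---

Multiplying out the factors by degree evaluates $Q_s$ in $O(L^2)$ operations. The two bounds of Theorem 2 are proved in Appendices A.3 and B.

## 5 Other Records and Budgets

### 5.1 Daily Counts

**Theorem 3.** *Under Assumptions 1–2, suppose that the counts $N_t$ are recorded. Then both bounds of Theorem 2 hold, without the condition $\Delta\ge C\alpha/R$.*

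The floor is therefore caused by discarding repeated events within a day. It stays in place as $\rho\to0$, although those repeats become arbitrarily rare.

Counts restore identification, but they do not restore polynomial sample size. With the other parameters fixed, the lower bound grows as $\exp\{\Omega(\Delta^{-1}\log\Delta^{-1})\}$ when $\Delta\to0$.

### 5.2 A Cap for Every Patient

**Corollary 1.** *Under Assumption 1, replace Assumption 2 by the requirement that every patient has at most $2\alpha m$ baseline changes. If $\Delta\le c\alpha/\sqrt{L\log(eL)}$, then any learner using daily records needs at least*
$$\tfrac38\exp\!\Big(\frac{\alpha m}{3L+3}\Big)$$
*patients.*

Both results are proved in Appendix C.

## 6 Conclusions and Future Work

Within our model, the constant-baseline guarantee for SCCS extends to effects of order $\alpha$. Smaller effects carry the extra cost $G$, and one-event-per-day records cannot detect effects below order $\alpha/R$.

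Several questions remain. We have not found the leading constant in the floor or its dependence on $\Gamma$. Our test needs known bounds on the rates and the size of the cohort, so a case-only test that adapts to these would be useful. Records that keep two or more events per day lie between our two settings and may have a different resolution.

## References

Denz, R., Saatkamp, F., Meiszl, K., and Timmesfeld, N. (2026). The symmetric pair matching design. arXiv:2608.25979.

Farrington, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics*, 51.

Farrington, C. P. and Whitaker, H. J. (2006). Semiparametric analysis of case series data. *JRSS C*, 55.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *JASA*, 102.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory*.

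Kuang, Z., et al. (2017). Pharmacovigilance via baseline regularization with large-scale longitudinal observational data. *KDD*.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.

Matsuno, T. (1966). Numerical integrations of the primitive equations by a simulated backward difference method. *J. Meteor. Soc. Japan*, 44.

Musonda, P., Farrington, C. P., and Whitaker, H. J. (2006). Sample sizes for self-controlled case series studies. *Stat. Med.*, 25.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

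Wei, M., Jha, S., and Page, D. (2025). Probably approximately correct causal analysis. arXiv:2507.18903. Revised as *PAC-causal learnability: From identification to finite-sample guarantees*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62.

## A Lower Bounds

We write $[x]$ for the point mass at $x$ and $\|\nu\|$ for the total mass of $|\nu|$. *Multilinear* means of degree at most one in each variable.

### A.1 Common Construction

**Lemma 1.** *Let $d\ge1$ be an integer, $0<H\le1$, $0<h\le H/2$ and $0<\Lambda H^2\le d/2$. There is a signed measure $\nu$ on $[-H,H]$ with total mass zero and $\|\nu\|\le2hd/H$ such that the numbers $r_\ell=h^\ell-\int x^\ell\,d\nu$ satisfy*
$$\sum_{\ell\ge1}\frac{\Lambda^\ell}{\ell!}\,r_\ell^2\le18\Lambda h^2\Big(\frac{6\Lambda H^2}{d}\Big)^d .$$

*Proof.* Let $f$ be a polynomial of degree at most $d$ with $|f|\le1$ on $[-H,H]$. Bernstein's inequality gives $|f'(x)|\le d/\sqrt{H^2-x^2}$, so $|f(h)-f(0)|\le2hd/H$. By the Hahn–Banach and Riesz theorems, the functional $f\mapsto f(h)-f(0)$ on such polynomials is represented by a signed measure $\nu$ with $\|\nu\|\le2hd/H$.

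This measure has total mass zero, and $r_\ell=0$ for $1\le\ell\le d$. For $\ell>d$ we have $|r_\ell|\le3hdH^{\ell-1}$. With $y=\Lambda H^2\le d/2$, the sum is at most
$$9\Lambda h^2d^2\sum_{\ell>d}\frac{y^{\ell-1}}{\ell!}\le18\Lambda h^2\frac{d^2y^d}{(d+1)!}\le18\Lambda h^2\,d\Big(\frac{ey}{d}\Big)^d .$$
Finally, $d\le2^d$ and $2e<6$. ∎

**Profiles.** Put
$$\lambda^0=\Gamma^{1/2}\rho,\qquad q_0=1-e^{-\lambda^0},\qquad w=e^{-1}(\Gamma^{1/2}-\Gamma^{1/4})\rho .$$
We use one of two maps on $[-1,1]$:
$$\phi(x)=-\log(1-q_0-wx)\qquad\text{or}\qquad\phi(x)=\lambda^0+wx .$$
Both satisfy $\phi(0)=\lambda^0$ and $\phi'\ge w$, and both take values in $[\Gamma^{1/4}\rho,\Gamma\rho]$. For the first map, this uses that $1-e^{-\lambda}$ has derivative at least $e^{-1}$ on $[0,1]$.

For small $\Delta$ we have $\delta\le\Gamma^{1/4}$, and $\delta\lambda^0=\phi(h)$ for some $0<h\le C\Delta$.

Set the baseline to $\lambda^0$ outside the risk windows. A *profile* $x\in[-1,1]^L$ prescribes the event rate $\phi(x_t)$ on day $t$ of a risk window. The baseline that realizes it is $\phi(x_t)$ when $\theta=1$, and $\phi(x_t)/\delta$ when $\theta=\delta$. Both satisfy Assumption 1.

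The profile $0$ requires no change when $\theta=1$. The profile $h\mathbf 1$ requires none when $\theta=\delta$. Let $\operatorname{cost}(x)$ be the larger of the two values of $\Phi(K_j)$ produced by $x$, and let $P_x$ be the distribution of the data in the window.

Given a signed measure $\tau$ on profiles with total mass zero, put $a=\|\tau_+\|=\|\tau_-\|$ and
$$\pi_0=\frac{[0]+\tau_+}{1+a},\qquad\pi_1=\frac{[h\mathbf 1]+\tau_-}{1+a}.$$
The null model draws profiles from $\pi_0$, independently across episodes. The causal model has $\theta=\delta$ and draws them from $\pi_1$. Both satisfy Assumption 2 provided that
$$\int\operatorname{cost}\,d|\tau|\le\alpha. \tag{1}$$
The data outside the risk windows have the same distribution in both models and are independent of the windows. Within a window,
$$P_{\pi_1}-P_{\pi_0}=\frac1{1+a}\Big(P_{h\mathbf 1}-P_0-\int P_x\,d\tau\Big). \tag{2}$$

### A.2 Proof of Theorem 1

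Use the first map $\phi$. The daily event probabilities are then $q_0+wx_t$, so the probability of each daily record is multilinear in $x$. We construct $\tau$ satisfying (1) for which (2) vanishes.

**Parameters.** Let $\kappa$ attain the minimum in Definition 2, and put
$$b=\max(1,\kappa-2),\qquad M=\Phi(b+2),\qquad d=\lceil\log_2(eM)\rceil .$$
Since $b\ge\kappa/3$ and $M\le\max\{\Phi(3),\Phi(\kappa)\}$,
$$d/b\le CR^2/L^2\le C. \tag{3}$$
Choose a constant $A\ge24$ with $d/b\le A$, and put $H=\sqrt{d/(Ab)}\le1$. We have $H\ge(AL)^{-1/2}$ and $h\le C\Delta\le Cc\alpha/\sqrt L$. Thus $h\le H/2$ when $c$ is small.

Lemma 1 with $\Lambda=b$ now gives a measure $\nu$ with
$$\|\nu\|\le2h\sqrt{Abd},\qquad\sum_{\ell\ge1}\frac{b^\ell}{\ell!}r_\ell^2\le18\,bh^2\,4^{-d}. \tag{4}$$

**One block.** Let $B$ be a set of at most $b$ consecutive risk days. Put $\sigma=[h]-[0]-\nu$, and define a signed measure on $\{-1,1\}^B$ by
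$$\sigma_B(v)=\int\prod_{t\in B}\frac{1+xv_t}{2}\,d\sigma(x).$$
Every multilinear $Q$ equals its multilinear interpolation from the vertices of the cube. Hence $\sum_vQ(v)\sigma_B(v)=\int Q(x\mathbf 1)\,d\sigma(x)$, that is,
$$Q(h\mathbf 1)-Q(0)=\int Q(x\mathbf 1)\,d\nu(x)+\sum_vQ(v)\sigma_B(v). \tag{5}$$
By Cauchy–Schwarz,
$$\|\sigma_B\|^2\le2^{|B|}\sum_v\sigma_B(v)^2=\iint(1+xx')^{|B|}\,d\sigma(x)\,d\sigma(x')=\sum_{\ell\ge1}\binom{|B|}{\ell}r_\ell^2 .$$
Together with (4) and $2^d\ge M$, this gives
$$M\|\sigma_B\|\le5h\sqrt b. \tag{6}$$

**The whole window.** Divide the risk window into at most $2L/b$ such blocks. For $v\in[-1,1]^B$, let $x^B(v)$ be the profile that equals $h$ before $B$, $v$ on $B$, and $0$ after $B$. Telescoping gives
$$P_{h\mathbf 1}-P_0=\sum_B\big(P_{x^B(h\mathbf 1)}-P_{x^B(0)}\big).$$
Let $\tau$ be the sum, over blocks, of the image of $\nu$ under $x\mapsto x^B(x\mathbf 1)$ and the image of $\sigma_B$ under $v\mapsto x^B(v)$. It has total mass zero, and (5) shows that (2) vanishes.

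It remains to bound the cost. The baseline realizing $x^B(v)$ can change inside $B$, at the two ends of $B$, and in one other place. That place is the start of the window when $\theta=1$, and its end when $\theta=\delta$. There are therefore at most $b+2$ changes, and at most three if $v$ is constant. By (3), (4) and (6),
$$\int\operatorname{cost}\,d|\tau|\le\frac{2L}{b}\Big(2\Phi(3)h\sqrt{Abd}+5h\sqrt b\Big)\le ChL\sqrt{d/b}\le C\Delta R .$$
This is at most $\alpha$ when $\Delta\le c\alpha/R$. ∎

### A.3 Proof of the Lower Bound in Theorem 2

We prove the bound for counts. It then holds for daily records, which are functions of the counts.

Use the second map $\phi$. Choose a constant $C_0\ge1$ such that $\Lambda:=C_0\mu\ge Lw^2/\lambda^0$. Put $s=c_0\alpha/\Delta$, with $c_0$ small enough that $2hs\Phi(3)\le\alpha$. In particular, $hs\le1/2$. Set
$$H=\min\{1,s/(24\Lambda)\},\qquad d=\lfloor sH\rfloor,\qquad W=\max\{2,s/(12\Lambda)\}.$$
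We claim that a pair of admissible models satisfies
$$\mathrm{KL}(P_{\pi_1}\|P_{\pi_0})\le18\Lambda h^2W^{-d}. \tag{7}$$

If $d=0$, take $\tau=0$. The divergence between the two Poisson products is at most $Lw^2h^2/\lambda^0\le\Lambda h^2$.

If $d\ge1$, then $H\ge1/s\ge2h$ and $d\ge sH/2$. It follows that $6\Lambda H^2/d\le12\Lambda H/s=1/W$, so Lemma 1 applies. Let $\tau$ be the image of its measure $\nu$ under $x\mapsto x\mathbf 1$. Constant profiles need at most two changes, and $\|\nu\|\le2hs$. Thus (1) holds.

For Poisson products,
$$\sum_y\frac{P_{x\mathbf 1}(y)P_{x'\mathbf 1}(y)}{P_0(y)}=\exp\!\Big(\frac{Lw^2xx'}{\lambda^0}\Big).$$
Using (2) and $P_{\pi_0}\ge P_0/(1+a)$, we obtain
$$\mathrm{KL}(P_{\pi_1}\|P_{\pi_0})\le\chi^2(P_{\pi_1}\|P_{\pi_0})\le\sum_{\ell\ge1}\frac{\Lambda^\ell}{\ell!}r_\ell^2 .$$
Lemma 1 now gives (7).

Next put $s'=s/(48C_0)$. We check that $G(s')\le2W^d$.

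- If $s\ge24\Lambda$, then $d=\lfloor s\rfloor\ge\lfloor s'\rfloor$ and $W\ge1+s/(48\Lambda)=1+s'/\mu$.
- If $s<24\Lambda$, then $d=\lfloor s^2/(24\Lambda)\rfloor$ and $G(s')\le e^{s'^2/\mu}\le2^{s^2/(24\Lambda)}\le2^{d+1}$.

The divergence for $n$ patients is therefore at most $Cnm\mu\Delta^2/G(c\alpha/\Delta)$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Error at most $\epsilon\le1/8$ thus requires $\mathrm{KL}\ge\log\frac1{4\epsilon}\ge\frac13\log\frac1\epsilon$. ∎

## B Proof of the Upper Bound in Theorem 2

Call pair $l$ *split* if $u_{2l-1}\ne u_{2l}$.

**Lemma 2.** *There is $c_2>0$, depending only on $\Phi(3)$, such that the following hold for $0<s\le c_2R$ and $u\in[-1,1]^{2p}$.*

1. *$Q_s(0)=0$. If $u=v\mathbf 1$ with $0\le sv\le1/8$, then $Q_s(u)\ge sv/2$.*
2. *If $u$ has at most $K$ split pairs and $K\ge1$, then $|Q_s(u)|\le4\Phi(K)$.*
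3. *If the $U_t$ are independent with means $u_t$ and variances at most $1/\rho$, then $\mathbb EQ_s(U)=Q_s(u)$ and*
$$\operatorname{Var}Q_s(U)\le18\,(s^2/\mu)\,G(120s).$$

*Proof.* Since $2p\ge L/2$, we have $\eta\le2c_2R/L$. By Definition 2, we can choose $c_2$ so that
$$\eta\le\tfrac12,\qquad6\eta^2k\le\log(e\Phi(k))\quad\text{for }1\le k\le L. \tag{8}$$
A monomial of degree $d$ in $F_s$ has a coefficient of modulus at most $(2\eta)^d$. The degree-$d$ part of $F_s(u)$ therefore has modulus at most
$$(2s\|u\|_\infty)^d/d!. \tag{9}$$

*Part 1.* The constant term of $F_s$ is real, and the linear part of $Q_s(v\mathbf 1)$ is $sv$. By (9), the other terms total at most $(2sv)^2\le sv/2$.

*Part 2.* If $s\le1$, then $Q_s(u)=\eta\sum_tu_t$ has modulus at most one.

Otherwise, write $x=\eta u_{2l-1}$ and $y=\eta u_{2l}$. The squared modulus of factor $l$ is
$$(1-4xy)^2+(x+y)^2 .$$
When $x=y$, this equals $1-4x^2+16x^4\le1$. In every case it is at most $1+12\eta^2$. With $k$ split pairs, (8) gives
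$$|F_s(u)|\le e^{6\eta^2k}\le e\Phi(K).$$
When $D=\lceil12s\rceil$, (9) bounds the truncation error by $\sum_{d>D}(2es/d)^d\le1$. Hence $|Q_s(u)|\le e\Phi(K)+1\le4\Phi(K)$.

*Part 3.* Multilinearity and independence give unbiasedness, together with
$$\operatorname{Var}Q_s(U)=\sum_{S\ne\emptyset}\big(\partial_SQ_s(u)\big)^2\prod_{t\in S}\operatorname{Var}U_t .$$
For $s\le1$, this is at most $2p\eta^2/\rho\le2s^2/\mu$.

For $s>1$, we have $|\partial_SQ_s(u)|\le(3\eta)^{|S|}E$, with $E$ as follows.

- If $D=\infty$, take $E=e^{6s^2/\mu}$. A once-differentiated factor has modulus at most $3\eta$, and a twice-differentiated factor has modulus $4\eta^2$. The other factors contribute at most $e^{6\eta^2p}\le e^{6s^2/L}\le E$.
- If $D<\infty$, take $E=e^{2s}$. The coefficient bound gives $|\partial_SQ_s(u)|\le(2\eta)^{|S|}(1+2\eta)^{2p}$.

With $V=18s^2/\mu\ge2p\cdot9\eta^2/\rho$, it follows that
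$$\operatorname{Var}Q_s(U)\le E^2\sum_{\ell=1}^{D}\frac{V^\ell}{\ell!}.$$
If $1<s\le\mu$, the right side is at most $Ve^{30s^2/\mu}$. Here $G(s)\ge e^{s^2/(4\mu)}$, so the variance is at most $VG(s)^{120}$.

If $s>\max(1,\mu)$, then $D\le13s$, and the right side is at most $V(s/\mu)^{13s}e^{22s}$. Here $G(s)\ge\max(2,s/\mu)^{s/2}$, so the variance is at most $VG(s)^{90}$.

In both cases we finish with $G(s)^{120}\le G(120s)$. ∎

**Analysis of Algorithm 1.** The condition $\Delta\ge C\alpha/R$ ensures $s_0\le c_2R$. Fix one batch and condition on all its baselines. The episodes are then independent. Within each episode, the $U_t$ are independent, with means $u_t\in[-1,1]$ and variances at most $1/\rho$.

Each split pair uses a different baseline change, so episode $j$ has at most $K_j$ split pairs. If $K_j=0$ and the baseline level is $\lambda$, then $u=v\mathbf 1$, where
$$v=\frac{e^{-\lambda}-e^{-\theta\lambda}}{2\Gamma\rho}\in\Big[c_1(\theta-1),\ \frac{\theta-1}{2}\Big].$$

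By Markov's inequality, with probability at least $0.9$ the average of $\Phi(K_j)$ over the batch is at most $10\alpha$. Assume this event. At least half of the episodes then have no change, since $\alpha$ is small. By Lemma 2(2), the other episodes contribute at most $40\alpha$ in absolute value to the conditional mean of each batch average.

If $\theta=1$, unchanged episodes contribute zero. Every conditional mean is therefore at most $40\alpha$.

If $\theta\in[\delta,2]$, some $s\in\mathcal S$ satisfies
$$400\alpha/c_1\le s(\theta-1)<800\alpha/c_1 .$$
For small $\alpha$ we have $sv\le1/8$, so Lemma 2(1) gives each unchanged episode a mean of at least $200\alpha$. The conditional mean at this frequency is at least $100\alpha-40\alpha=60\alpha$.

By Chebyshev's inequality and Lemma 2(3), the probability that any batch average deviates from its conditional mean by $10\alpha$ or more is at most
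$$\sum_{s\in\mathcal S}\frac{18s^2\,G(120s_0)}{100\,\alpha^2n_0m\mu}\le\frac{C\,G(120s_0)}{n_0m\mu\Delta^2}.$$
This is at most $0.1$ for the stated $n_0$. Each batch thus errs with probability at most $0.2$. By Hoeffding's inequality, the majority of $O(\log(1/\epsilon))$ batches errs with probability at most $\epsilon$. ∎

## C Proofs for Section 5

**Proof of Theorem 3.** Appendix A.3 proves the lower bound for counts.

For the upper bound, divide each day into $J$ parts and assign each event independently to a uniformly random part. Given the baseline, the resulting counts are independent Poisson variables. Record only whether each part contains an event.

This produces the model of Section 2 with window length $JL$ and rate parameter $\rho/J$. The quantities $\mu$, $\alpha$ and $K_j$ are unchanged, while the resolution is at least $\sqrt{JL}$. The constants in Theorem 2 do not depend on $J$, so that theorem applies once $J$ is large enough. ∎

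**Proof of Corollary 1.** Take the two models of Theorem 1 for $\Phi(K)=K$. They have no changes outside the episodes. In each model, the $K_j$ are independent, lie in $[0,L+1]$, and have mean at most $\alpha$. The Chernoff bound gives
$$\mathbb P\Big(\sum_jK_j>2\alpha m\Big)\le\xi:=\exp\!\Big(-\frac{\alpha m}{3L+3}\Big).$$
Condition each baseline distribution on satisfying the cap. This moves each record distribution by at most $\xi$ in total variation. The two original record distributions coincide, so the new distributions for $n$ patients are within $2n\xi$ of each other. Error probability at most $1/8$ under both models requires $2n\xi\ge3/4$. ∎
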